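# An Exponential Lower Bound for a Convergent ADP Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask whether the SPAR-MultiPeriod algorithm of Nascimento and Powell finds a good policy in polynomially many iterations when the horizon is fixed. With the visit-count stepsize that they propose and zero initial slopes, it does not. On an inventory problem with two purchase dates, two binary random variables and linear value functions, it needs, with high probability, a number of iterations exponential in the number of asset levels. On a problem with only two units, its worst-case average loss decays more slowly than any power of the iteration count. The first construction gives an at least cubic lower bound for every fixed Robbins–Monro rule indexed by visits. Counting updates per slope and weighting the projection by these counts removes both effects. For a fixed horizon and accuracy per unit, bounded slopes and a unit-sensitivity condition, the number of iterations is then nearly linear in the size of the table.**

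## I. Introduction

We study the running time of approximate dynamic programming (ADP) for problems in which a single asset is bought and sold under exogenous uncertainty. When the value functions are concave in the asset level, they can be stored as tables of decreasing slopes. The SPAR-MultiPeriod algorithm [1] acts greedily on these tables and smooths two sample slopes into them in each period. It then restores concavity with a variant of the *Level* projection of [2].

Nascimento and Powell show that this scheme converges without exploration, and they report that it is fast on problems with millions of states. Their theorem is asymptotic. So are the convergence theorems for the two-stage method [3], for its later multistage versions [4], [5], and for Monotone-ADP [6], which also uses leveling. Finite-time guarantees for pure exploitation were recently obtained in [7], but for algorithms that estimate the exogenous process and plan with the estimate. We therefore ask whether SPAR-MultiPeriod itself is polynomial, at least for a fixed horizon.

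There is reason to expect so. From a zero table, the algorithm must lift the slopes above the purchase price one after another. This would be slow with stepsize $1/n$ at iteration $n$. The rule in [1], however, is $1/N$, where $N$ counts visits to the current state, so each new level starts with a full step.

The familiar causes of slow learning are also absent. Harmonic stepsizes slow down Q-learning when the discount factor is near one [8], [9], but for a fixed discount factor and accuracy the bound of [9] is polynomial in the covering time. The exponential search times of [10] come from long chains of decisions.

Our main contribution is a lower bound that is exponential in the number of states although there are only two purchase dates. The instance has no small probabilities and no small profit margins. To our knowledge, it is the first superpolynomial lower bound for this algorithm.

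The cause is the full step at a new level. A single poor observation there is copied by the projection onto every higher level, however well those levels had been learned. The greedy policy must then lift the erased slopes again, one at a time, using their old and small stepsizes. We arrange that the first decision cannot advance until this work is done, and that each advance exposes another new level. Every repetition doubles the counters.

Section II gives the model, section III the two instances and section IV the algorithm. The lower bounds are proved in section V. Section VI analyzes the weighted projection, and section VII concludes.

## II. The Problem Class

We use the model of [1] without discounting. In period $t=0,\dots,T$, exogenous information $W_t$ is observed. The part of it that matters for the future is $W_t^x$, which takes values in a finite set $\mathcal W_t$. The post-decision asset level ranges over an integer interval with $B_t+1$ points.

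Let $c_t(W_t,R,y)$ be the best contribution that leads from the previous post-decision level $R$ to the new level $y$, or $-\infty$ if no decision does. For a function $V$ with slopes $v(r)=V(r)-V(r-1)$, define

$$J_t(W_t,R;v)=\max_y\{c_t(W_t,R,y)+V(y)\},\tag{1}$$

$$\hat G_t(W_t,r;v)=J_t(W_t,r;v)-J_t(W_t,r-1;v).$$

The optimal slopes satisfy $v_T^*=0$ and

$$v_{t-1}^*(w,r)=\mathbb E\big[\hat G_t(W_t,r;v_t^*(W_t^x,\cdot))\mid W_{t-1}^x=w\big].\tag{2}$$

Let $\mathcal C$ denote the nonincreasing vectors with entries in $[0,1]$. We work under three assumptions.

**A1.** The optimal value functions are concave, and $c_t(W_t,R,\cdot)$ is concave and finite on a nonempty interval.

**A2.** If $v\in\mathcal C$, then $\hat G_t(W_t,r;v)\in[0,1]$.

**A3 (unit sensitivity).** If $v\in\mathcal C$ and $y$ is optimal in (1) at $R$, then at each of $R\pm1$ some optimal level is within one unit of $y$.

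Assumption A3 holds whenever $y$ is chosen at a constant unit price $p$ from an interval whose endpoints move by at most one when $R$ does. The optimal levels are then the maximizers of $V(y)-py$, truncated to that interval. This covers both instances below.

## III. Applications

Our instances are special cases of the two applications in [1]. In each, there is a single table per period.

### A. Inventory System

Fix integers $M\ge m\ge1$ and a number $a\in(0,1]$, and let

$$p_0=1-\frac a{10},\qquad p_1=1-\frac a2,\qquad q=1-\frac a{20}.$$

The number $a$ will be the first stepsize. For the usual choice $a=1$, these values are $0.9$, $0.5$ and $0.95$.

- In period 0, the stock is $4m+1$, and $x_0\le M$ units may be bought at price $p_0$.
- In period 1, $4m$ units go missing with probability $1/2$. Afterward, up to $2m$ units may be bought at price $p_1$.
- Demand occurs only in period 2, where the selling price is 1. Independently of the past, demand exceeds any possible stock ($X=1$) with probability $q$, and is zero ($X=0$) otherwise.

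As in [1], the number of missing items is not part of $W_1^x$. The levels of period 0 start at $4m+1$. Every optimal slope in periods 0 and 1 equals $q$, so it is optimal to buy as much as possible.

The optimal profit is at least $aM/20$, while a policy with $x_0<m$ earns at most $8m$. If we take $M=\lceil160m/(a\varepsilon)\rceil$, such a policy earns at most a fraction $\varepsilon$ of the optimum, and the tables still have $O(m)$ entries.

The sample slope for the period 1 table is $X$. For entry $r$ of the period 0 table, it is

$$\max\big\{\min\{p_1,\bar v_1(r')\},\ \bar v_1(r'+2m)\big\},\tag{3}$$

where $\bar v_1$ is the current period 1 table, $r'=r-4m$ if items go missing, and $r'=r$ otherwise.

### B. Forward Contracts

Let $T=1$. Up to two contracts may be bought at price $1/2$, and the demand is 2. The energy price $X$ is 1 with probability $1/2+\Delta$ and 0 otherwise, where $0<\Delta\le1/4$. Buying fewer than two contracts loses at least $\Delta$.

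## IV. The SPAR-MultiPeriod Algorithm

Figure 1 states the algorithm. Entries that fall outside a table are ignored, and ties are broken by any nonanticipative rule.

---

**STEP 0:** Choose tables in $\mathcal C$, with $\bar v_T=0$. Set all counters to zero and $n=1$.

**STEP 1:** Draw a path $W_0^n,\dots,W_T^n$, independently of earlier paths.

**STEP 2:** For $t=0,\dots,T$:

- **STEP 2a:** Choose a level $y$ that solves (1) for the table $\bar v=\bar v_t(W_t^{x,n},\cdot)$. If $t=T$, go to STEP 3.
- **STEP 2b:** For $r\in\{y,y+1\}$, compute $\hat v(r)=\hat G_{t+1}(W_{t+1}^n,r;\bar v_{t+1}(W_{t+1}^{x,n},\cdot))$.
- **STEP 2c:** Advance the counters. For these $r$, set $z(r)=(1-a_N)\bar v(r)+a_N\hat v(r)$. Set $z=\bar v$ elsewhere.
- **STEP 2d:** Replace the table by the projection of $z$.

**STEP 3:** Increase $n$ and return to STEP 1.

---

Fig. 1. The algorithm, with a general stepsize sequence.

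We allow two meanings for $N$. With *level counters*, it is the number of visits to level $y$ in the current table. With *slope counters*, it is the number of times entry $r$ has been smoothed. Both include the present iteration. The stepsizes $a_k\in(0,1]$ satisfy

$$\sum_k a_k=\infty,\qquad\sum_k a_k^2<\infty.\tag{4}$$

The rule proposed in [1] is $a_k=1/k$ with level counters. We write $A(k)=a_1+\dots+a_k$ and $A^{-1}(u)=\min\{k:A(k)\ge u\}$.

The Level projection first replaces $z(y)$ and $z(y+1)$ by their average if $z(y)<z(y+1)$. It then raises each entry left of $y$ to at least the new entry $y$, and lowers each entry right of $y+1$ to at most the new entry $y+1$. We shall repeatedly use the following consequence.

**(P)** An update at level $y$ does not increase any entry $r>y+1$, and it leaves every entry $r\ge y+1$ at most $z(y+1)$.

The *loss* $\ell^n$ is the optimal expected profit minus the expected profit of the policy used in iteration $n$.

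## V. Lower Bound Analysis

We begin with the dependence on the number of asset levels.

*Theorem 1:* Let the stepsizes satisfy (4), and consider the instance of section III-A with $a=a_1$. Run the algorithm with the Level projection, either kind of counter, and initial slopes in $[0,p_1]$. Let $\tau$ be the first iteration in which $x_0\ge m$. There is a constant $\pi>0$, depending only on the stepsize sequence, such that

$$\mathbb P\Big(\tau\ge\frac m2\,A^{-1}\Big(\frac{a\pi m}4\Big)\Big)\ge1-e^{-\pi m/8}.\tag{5}$$

For $a_k=1/k$,

$$\mathbb P\Big(\tau\ge\frac m4\,2^{m/240}\Big)\ge1-e^{-m/960}.\tag{6}$$

*Proof:* The proof has four parts. We divide the run into phases, compute the cost of erasing and rebuilding the period 1 table, show that a fixed fraction of the phases must pay this cost, and finally obtain the constants in (6).

*Part 1: Phases.* The first iteration chooses level $4m+1$ in period 0. If all period 0 levels so far are at most $R$, then (P) gives $\bar v_0(r)\le p_1<p_0$ for $r>R+1$. Hence the highest level chosen grows by one unit at a time.

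Let $\tau_R$ be the first iteration that chooses $R$ in period 0, so that $\tau=\tau_{5m+1}$. For $4m+1\le R\le5m$, *phase $R$* consists of the iterations $\tau_R\le n<\tau_{R+1}$. A *trial* of this phase is an iteration in it that chooses $R$ in period 0.

Until phase $R$ ends, the period 1 level is at most $R-2m\le3m$ when items go missing. Otherwise it lies in $[4m+1,R+2m]$. In either case, the upper bound can be attained only in a trial of phase $R$. In particular, if level $R-2m$ is visited during the phase, the first such visit smooths entry $R-2m+1$ with stepsize $a_1$. This holds for both kinds of counter.

We generate the randomness from independent variables $\sigma_{R,k}$, $X_{R,k}$ and $Z_R$. The first is a uniform sign, and the other two have the law of $X$. In trial $k$ of phase $R$, items go missing if $\sigma_{R,k}=-1$. The demand indicator is $X_{R,k}$, unless the trial makes the first visit to period 1 level $R-2m$, in which case it is $Z_R$. All other iterations use further independent variables.

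Each variable is used at most once and is selected on the basis of what has already been observed. The process therefore has the correct law. The arguments below are pathwise, and we may suppose that $\tau<\infty$.

*Part 2: The cost of a cycle.* We say that phase $R$ contains a *cycle* if

- period 1 level $R-2m$ is visited during the phase and $Z_R=0$, and
- a later iteration of the phase starts with $\bar v_1(R+2m+1)>p_1$.

By (P), the first visit to $R-2m$ then leaves $\bar v_1(r)\le1-a$ for all $r>R-2m$.

Fix $r\in\{5m+1,\dots,6m\}$. Since $r\le R+2m+1$, entry $r$ subsequently reaches $p_1$ within the phase. Until it does, no level $y\ge r$ is chosen in period 1, because the stock before the purchase is at most $5m$ and unit $r$ is valued below its price. By (P), entry $r$ can therefore increase only on visits to level $r-1$. Each such visit adds at most the stepsize used, so these stepsizes sum to at least $p_1-(1-a)=a/2$.

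After $\kappa$ cycles, the counter of level $r-1$, or of slope $r$, is thus at least $A^{-1}(a\kappa/2)$. There are $m$ such counters, and an iteration advances at most two of them. Hence

$$\tau\ge\frac m2A^{-1}(a\kappa/2).\tag{7}$$

*Part 3: Forcing cycles.* Fix a phase $R$ and drop its index from $\sigma$ and $X$. Let $\hat v_k$ be the sample slope for $\bar v_0(R+1)$ in trial $k$. Let $u_k$ be the value of that entry just after the trial, and let $u_0$ be its initial value. By (P), the entry does not increase between trials, and

$$u_k\le(1-a_k)u_{k-1}+a_k\hat v_k.\tag{8}$$

The phase can end only if some $u_k\ge p_0$.

Suppose that $Z_R=0$ and that the phase contains no cycle. Let $j$ be the trial that first visits level $R-2m$, with $j=\infty$ if there is none.

If $k<j$ and $\sigma_k=-1$, then $\hat v_k\le p_1$. Otherwise (3) would give $\bar v_1(R-2m+1)>p_1$, and trial $k$ would visit $R-2m$. If $k>j$ and $\sigma_k=+1$, then (3) and the absence of a cycle again give $\hat v_k\le p_1$. Also, $\sigma_j=-1$ when $j$ is finite. Put $s_k=+1$ for $k<j$ and $s_k=-1$ for $k\ge j$. We have shown that

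$$\hat v_k\le\mu+\frac a4s_k\sigma_k,\qquad\mu=1-\frac a4.\tag{9}$$

Choose $K$ such that $\sum_{i>K}a_i^2\le(a/25)^2$. Let $E_R$ be the event that

1. $Z_R=0$;
2. $\sigma_k=+1$ and $X_k=0$ for all $k\le K$;
3. $\big|\sum_{i=K+1}^ka_i\sigma_i\big|\le1/10$ for all $k>K$.

By Kolmogorov's inequality, the third condition fails with probability at most $100/625$. The events $E_R$ are independent, and each has probability at least $\pi=\frac45\cdot\frac a{20}\left(\frac a{40}\right)^K$.

We claim that on $E_R$ the phase contains a cycle. Suppose it does not. Before the phase ends, $\bar v_1(R+2m+1)$ can increase only in a trial of this phase with positive demand. By condition 2 and (3), we get $\hat v_k\le p_1$ and hence $u_k\le p_1$ for $k\le K$.

Take $k$ with $u_k\ge p_0$, and let $i<k$ be the last index with $u_i\le\mu$. Then $i\ge K$ and $u_{i+1}\le\mu+a/25$. For $i+2\le l\le k$, we have $u_{l-1}>\mu$, so (8) and (9) give

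$$u_l-u_{l-1}\le\frac a4\,a_ls_l\sigma_l.$$

The signs $s_l$ change at most once, so condition 3 bounds the sum of $a_ls_l\sigma_l$ over this range by $4/10$. Therefore

$$u_k\le1-\frac a4+\frac a{25}+\frac a{10}<p_0,$$

which is a contradiction.

By the Chernoff bound, at least $\pi m/2$ of the events $E_R$ occur, except with probability at most $e^{-\pi m/8}$. Together with (7), this proves (5).

*Part 4: Harmonic stepsizes.* Now $a=1$, and (8) bounds $u_k$ by the average of $\hat v_1,\dots,\hat v_k$. Suppose that $Z_R=0$, that $\sigma_1=+1$ and that there is no cycle. Then $j\ge2$. Moreover $\hat v_1\le1/2$, since entry $R+2m+1$ has never increased.

Call trial $l$ *low* if $l=1$ or $s_l\sigma_l=-1$. Low trials have $\hat v_l\le1/2$, so $u_k\ge0.9$ requires that at most $k/5$ of the first $k$ trials be low. Five times the number of low trials, minus $k$, equals 4 at $k=1$ and falls by at most one per trial. Hence, for some $h\ge1$, exactly $h-1$ of the trials $2,\dots,5h$ are low.

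There are $5h$ possible vectors $(s_2,\dots,s_{5h})$. The probability that the signs $\sigma_2,\sigma_3,\dots$ produce this count for some $h$ and some such vector is at most

$$\sum_{h\ge1}5h\binom{5h-1}{h-1}2^{1-5h}=\sum_{h\ge1}2h\binom{5h}h32^{-h}<\frac23.$$

Indeed, the first three terms are at most $0.3125$, $0.1758$ and $0.0834$, and each later term is at most $\frac43\cdot\frac5{32}\left(\frac54\right)^4<0.51$ times the preceding one.

We may therefore replace the $E_R$ by independent events of probability at least $\frac1{20}\cdot\frac12\cdot\frac13=\frac1{120}$. With probability at least $1-e^{-m/960}$, there are $\kappa\ge m/240$ cycles.

Finally, a cycle now resets each entry $r$ of Part 2 to zero. If its counter then grows from $N$ to $N'$ before the entry first reaches $1/2$, the entry is at most $1-N/N'$. Reaching $1/2$ thus requires $N'\ge\max\{1,2N\}$. All $m$ counters end at $2^{\kappa-1}$ or more, and (6) follows. ■

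The bounds on $\tau$ use nothing about the final demand except the probability that it is zero. They persist if the demand is perturbed to make the value functions strictly concave.

An optimistic start does not give a polynomial guarantee either. Reversing the asset axis and replacing each slope $v$ by $1-v$ commutes with the algorithm, and turns a purchase at price $p$ into a sale at price $1-p$. The same bounds on $\tau$ hold for the resulting liquidation problem when all initial slopes equal 1.

We next show that the dependence on accuracy is not polynomial, even with three asset levels. Here the cause is that two levels with very different counters update the same slope.

*Theorem 2:* Use the Level projection, level counters, $a_k=1/k$ and zero initial slopes. For every $n\ge2^{16}$, there is a $\Delta$ for which the instance of section III-B satisfies

$$\frac1n\sum_{i=1}^n\mathbb E\,\ell^i\ge2^{-7-6\sqrt{\log_2n}}.$$

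*Proof:* Let $k=\lceil\sqrt{\log_2n}\rceil\ge4$ and $\Delta=4^{-k}$. Give each level its own independent sequence of copies of $X$. Let $\Sigma_N$ be the sum of $X-1/2$ over the first $N$ copies of level 1. Let $E$ be the event that $\Sigma_N\le2\Delta N$ for all $N$ and that the first $k$ copies of level 2 are zero.

The walk $2\Delta N-\Sigma_N$ has mean step $\Delta$ and steps at most 1. Let $\rho_N$ be the probability that it is nonnegative up to time $N$. By the classical time-reversal argument, $\rho_N$ is also the probability that the walk equals its running maximum at time $N$. The expected maximum is thus at most $\rho_1+\dots+\rho_N$, and it is at least $\Delta N$. Since $\rho_N$ is nonincreasing, its limit is at least $\Delta$. Hence $\mathbb P(E)\ge\Delta4^{-k}$.

Let $N$ be the current counter of level 1, and consider

$$D=\Sigma_N-N\big(\bar v_0(2)-1/2\big).$$

Initially $D=0$. A visit to level 1 leaves $D$ unchanged, because both entries receive the same sample and stepsize and the projection is inactive. By (P), a visit to level 0 cannot decrease $D$.

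Let $N_j$ be the value of $N$ at the $j$th visit to level 2, and note that $N_1\ge1$. Such a visit starts with $\bar v_0(2)\ge1/2$. On $E$, for $j\le k$, it therefore increases $D$ by at least $N_j/(2j)$. At the start of the next visit to level 2,

$$2\Delta N_{j+1}\ge\Sigma_{N_{j+1}}\ge D\ge\frac{N_j}{2k}.$$

Since $4k\Delta\le2^{-k}$, we obtain $N_{k+1}\ge2^{k^2}\ge n$. On $E$, level 2 is thus chosen at most $k\le n/2$ times in the first $n$ iterations. The expected average loss is at least $\Delta\,\mathbb P(E)/2\ge2^{-6k-1}$. ■

## VI. A Weighted Projection

In both constructions, an observation with a small counter overrides many earlier ones. To prevent this, we use slope counters $N(r)$ and, in STEP 2d, take any solution of

$$\min_{v\in\mathcal C}\ \sum_rN(r)\big(v(r)-z(r)\big)^2.\tag{10}$$

This is weighted isotonic regression, which is solved by pooling adjacent violators [11]. Jiang and Powell [6] object to an unweighted projection because untouched initial values can outvote a new observation. In (10), those values have weight zero. Projecting in the norm that defines the stepsizes is a standard device in online learning, and so is the potential used below [12].

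We first show that only the two slopes being updated affect the decision error and the next sample.

*Lemma 1:* Assume A1–A3. Fix $t$ and $W_t$, and write $v^*=v_t^*(W_t^x,\cdot)$. Let $y$ solve (1) at $R$ for some $v\in\mathcal C$, and let $\eta$ be the largest of $|v(r)-v^*(r)|$ over $r\in\{y,y+1\}$. Then $y$ is within $B_t\eta$ of optimal in (1) for $v^*$, and

$$\big|\hat G_t(W_t,r;v)-\hat G_t(W_t,r;v^*)\big|\le\eta,\qquad r\in\{R,R+1\}.$$

*Proof:* Let $\tilde v$ agree with $v$ at $y$ and $y+1$. Set $\tilde v(r)=\max\{v^*(r),v(y)\}$ for $r<y$ and $\tilde v(r)=\min\{v^*(r),v(y+1)\}$ for $r>y+1$. Since $v^*\in\mathcal C$, we have $\tilde v\in\mathcal C$ and $\|\tilde v-v^*\|_\infty\le\eta$. The level $y$ is locally optimal for $\tilde v$, hence optimal by A1. This gives the first assertion.

By A3, for both $v$ and $\tilde v$, the maxima at $R-1$, $R$ and $R+1$ are attained in $\{y-1,y,y+1\}$. On that set the two value functions differ by a constant. So $v$ and $\tilde v$ give the same sample slopes at $R$ and $R+1$.

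Now let $v_\lambda=(1-\lambda)\tilde v+\lambda v^*$. Each maximum in (1) is continuous and piecewise linear in $\lambda$. Where it is differentiable, its derivative is $V^*-\tilde V$ evaluated at any maximizer. By A3, maximizers at $r$ and $r-1$ can be chosen at most one unit apart. Thus $\hat G_t(W_t,r;v_\lambda)$ has derivative at most $\eta$ in absolute value, and integration finishes the proof. ■

*Theorem 3:* Assume A1–A3, and let $B=\max_{t<T}B_t$ and $S=\max_{t<T}|\mathcal W_t|B_t$. With slope counters, $a_k=1/k$, the projection (10) and any initial tables in $\mathcal C$,

$$\frac1n\sum_{i=1}^n\mathbb E\,\ell^i\le3^TB\sqrt{\frac{S(1+\ln n)}n}.$$

*Proof:* Write $e=\bar v-v^*$ for the error of an entry at the start of an iteration. Let $\mathcal E_t$ be the expected sum of $e^2$ over the entries smoothed in period $t$ during the first $n$ iterations, with $\mathcal E_T=0$. Fix $t<T$ and consider

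$$\Phi=\sum_{w,r}N(w,r)\big(\bar v_t(w,r)-v_t^*(w,r)\big)^2.$$

When an entry with counter $N$ is smoothed with the sample $\hat v$, the change in $\Phi$ is

$$(N+1)(z-v^*)^2-Ne^2=2e(\hat v-v^*)-e^2+\frac{(\hat v-\bar v)^2}{N+1}.\tag{11}$$

The projection does not increase $\Phi$, because $\mathcal C$ is convex and contains the optimal slopes.

Write $\hat v-v^*=\xi+d$, where $v^*+\xi$ is the sample slope computed with $v_{t+1}^*$. By (2), $\xi$ has mean zero given the history through period $t$ of the iteration, so $\mathbb E[e\xi]=0$. Lemma 1 bounds $d^2$ by the sum of the squared errors at the entries smoothed in period $t+1$, and $d=0$ if $t+1=T$. Also, $2ed\le e^2/2+2d^2$.

At most two entries are smoothed per iteration, and the last terms of (11) sum to at most $S(1+\ln n)$. Since $\Phi$ starts at zero and remains nonnegative,

$$0\le-\tfrac12\mathcal E_t+4\mathcal E_{t+1}+S(1+\ln n).$$

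Backward induction gives $\mathcal E_t\le\frac27\,8^{T-t}S(1+\ln n)$.

By telescoping the optimality equation, the loss of a policy is the expected sum of its suboptimalities in (1), measured with the optimal slopes along its own path. Lemma 1 and the Cauchy–Schwarz inequality then give

$$\sum_{i=1}^n\mathbb E\,\ell^i\le B\sum_{t<T}\sqrt{n\mathcal E_t}\le3^TB\sqrt{nS(1+\ln n)}.\qquad■$$

Table I collects the consequences for the inventory instance with $M=\lceil160m/(a\varepsilon)\rceil$ and fixed $\varepsilon\in(0,1)$. The lower bounds count iterations during which, with high probability, every policy used earns at most a fraction $\varepsilon$ of the optimum. The cubic bound follows from (5) and $A(k)=O(\sqrt k)$. The upper bound counts iterations after which the expected average profit is at least a fraction $1-\varepsilon$ of the optimum.

**TABLE I. Iterations on the Inventory Instance**

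| Projection | Stepsize $a_k$ | Iterations |
|---|---|---|
| Level | $1/k$, or $b/(b+k-1)$ with $b>0$ fixed | $2^{\Omega(m)}$ |
| Level | $k^{-\theta}$, with $1/2<\theta<1$ | $\Omega(m^{1+1/(1-\theta)})$ |
| Level | any fixed sequence satisfying (4) | $\Omega(m^3)$ |
| Weighted | $1/k$ | $O(m\log m)$ |

## VII. Conclusions

With its proposed stepsize, SPAR-MultiPeriod is polynomial neither in the number of asset levels nor in the inverse accuracy, even for a fixed horizon. With slope counters, replacing only the projection takes the inventory instance from exponentially many iterations to nearly linearly many. Pure exploitation and harmonic stepsizes are therefore not enough, by themselves, to cause the slowdown.

These are worst-case results. They are consistent with asymptotic convergence and with the experiments in [1]. Our upper bound is exponential in the horizon, and we have not proved a matching upper bound for the Level projection. In particular, it remains open whether the stepsizes $k^{-\theta}$ make the original algorithm polynomial on the whole class.
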